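# Exponential Query Lower Bounds for the Wasserstein Proximal Gradient Algorithm and Its Gradient Flow from a Cold Gaussian Start

Claude

*Autonomous unpublished manuscript*

## Abstract

The Forward Backward (FB) scheme minimizes the relative entropy to $\pi\propto e^{-V}$ by alternating a gradient step on $V$ with a JKO step on the entropy. It is unbiased and has the rates of the Euclidean proximal gradient method. Salim, Korba and Luise asked whether it can be implemented efficiently. We prove that in the worst case it cannot, whatever subroutine is used.

Fix $\varepsilon\in(0,1)$ and a step size $\gamma<1/(1+\varepsilon)$, and consider smooth potentials on $\mathbb R^d$ with Hessian within $\varepsilon$ of the identity. For a suitable isotropic Gaussian initial law, with mean and variance polynomial in $d$, and some $n=O(\log d)$, sampling the $n$-th iterate within total variation distance $1/3$ requires $e^{\Omega(d)}$ queries to $V$ and its derivatives.

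The obstruction persists in continuous time. For the same class of potentials and initial laws, evaluating the velocity of the Wasserstein gradient flow at a suitable time $O(\log d)$, with mean squared error a small multiple of $d$, requires $e^{\Omega(d)}$ queries.

## 1 Introduction

Sampling from $\pi\propto e^{-V}$ can be written as the problem

$$\min_{\mu\in\mathcal P_2(\mathbb R^d)}\ \int V\,d\mu+\mathcal H(\mu),\tag{1}$$

where $\mathcal H$ is the negative entropy. The Unadjusted Langevin Algorithm (ULA) treats $V$ by a gradient step and $\mathcal H$ by adding noise. It uses one gradient per iteration, and it is biased. The FB scheme replaces the noise by the JKO operator of $\mathcal H$, which removes the bias [21]. Salim, Korba and Luise [16] proved that it converges at the Euclidean rates when $V$ is smooth and convex. They left open the efficient implementation of its backward step.

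**The cost of an implementation.** The backward step acts on the whole current law, and this law depends on $V$. An implementation may represent it by particles, a grid or a neural network. In each case it learns about $V$ by evaluating $V$ and its derivatives at finitely many points. We count these evaluations and leave all other computation free, so our bounds apply to every such implementation.

**Related works.** The scheme has a closed form when $V$ is quadratic and the initial law is Gaussian [21], and its restriction to Gaussian measures is tractable [6]. General JKO steps have been approximated by neural networks [12] and by semi-discrete stochastic methods [22]. Recent accelerated variants [14, 19] also rely on a proximal step. Deterministic solvers for the gradient flow estimate its velocity as they go [2].

Query lower bounds for log-concave sampling [4] concern the target $\pi$. Our targets are easy: for condition number at most $2$ and a known minimizer, $d^{o(1)}$ queries suffice at constant accuracy [15]. Score estimation, denoising and posterior sampling are known to be hard for suitable laws that are not log-concave [8, 13, 18], under complexity assumptions. These are the closest hardness results. Here the initial law is Gaussian, the target is strongly log-concave, and the bounds are unconditional. The difficult law is produced by the dynamics itself.

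We use several known ideas. The $L^1$ contraction and comparison principle for JKO steps is due to Jacobs, Kim and Tong [10]. The description of the entropy step is that of moment measures [5, 17]. The role of the Fisher information in the error of JKO steps is studied in [9]. We also use the birthday bound and Shannon's random coding argument.

**Contributions.** We consider smooth potentials with $\|\nabla^2V-I\|\le\varepsilon$, for any fixed $\varepsilon\in(0,1)$. The initial law is an explicit isotropic Gaussian with mean and variance polynomial in $d$.

- For every step size with $\sqrt{\log d/d}\lesssim\gamma<1/(1+\varepsilon)$, some iterate of index $O(\gamma^{-1}\log d)$ cannot be sampled, even approximately, with fewer than $\exp(cd/\log(2/\gamma))$ queries in the worst case (Theorem 7). The $n$-th iterate of ULA takes $n$ queries.
- The JKO step is the only correction of the gradient step that does not depend on $V$ and is unbiased for all $1/\gamma$-semiconcave potentials (Proposition 8). Changing the correction therefore cannot avoid the lower bound while keeping this property.
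- At some time $O(\log d)$, the velocity of the gradient flow cannot be evaluated to mean squared error $cd$ with fewer than $e^{cd}$ queries in the worst case (Theorem 10). The Langevin diffusion has the same marginals and can be simulated at polynomial cost.

Section 2 recalls the scheme. Section 3 defines the oracle and the hard potentials. Section 4 states the lower bounds. The proofs are in the appendix.

## 2 Preliminaries

### 2.1 Notations

We write $\mathcal P_2$ for the probability measures with finite second moment, and $\mathcal P_2^r$ for the absolutely continuous ones, which we identify with their densities. We write $W_2$ for the Wasserstein distance, $T_\mu^\nu$ for the optimal map from $\mu\in\mathcal P_2^r$ to $\nu$, and $\mathrm{TV}(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$. The letter $G$ denotes a standard Gaussian vector.

The constants $c,C>0$ are absolute, and $C_\varepsilon$ depends only on $\varepsilon$. They may change from line to line. Throughout, $d\ge C_\varepsilon$. The symbol $o(1)$ refers to $d\to\infty$ with $\varepsilon$ fixed, uniformly in the step size.

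### 2.2 The gradient flow and its discretization

The Wasserstein gradient flow of (1) is the law $\mu_t$ of

$$dZ_t=-\nabla V(Z_t)\,dt+\sqrt2\,dB_t.\tag{2}$$

Its velocity field is $-\nabla V-\nabla\log\mu_t$ [1, 11].

For $\gamma>0$ and $\nu\in\mathcal P_2$, let $J\nu\in\mathcal P_2^r$ be the unique minimizer of $\mathcal H(\rho)+W_2^2(\rho,\nu)/(2\gamma)$ [1, 11]. The FB scheme is

$$\mu_{n+1}=\Phi_V\mu_n,\qquad \Phi_V\mu:=J\big((I-\gamma\nabla V)_\#\mu\big).$$

We use two results of [16].

First, let $\rho=J\nu'$, let $\nu\in\mathcal P_2^r$ and let $\rho'\in\mathcal P_2$. Lemmas 3 and 4 of [16] give

$$\int\big\langle (T_\rho^{\nu'}-I)\circ T_\nu^\rho,\ T_\nu^{\rho'}-T_\nu^{\rho}\big\rangle\,d\nu\le\gamma\big(\mathcal H(\rho')-\mathcal H(\rho)\big).\tag{3}$$

Second, let $V$ be strongly convex and $L$-smooth, let $\gamma<1/L$ and let $\mu\in\mathcal P_2^r$. Theorem 9 of [16] gives

$$2\gamma\,\mathrm{KL}(\Phi_V\mu\,|\,\pi)\le W_2^2(\mu,\pi).\tag{4}$$

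## 3 The oracle model and the hard potentials

Fix $\varepsilon\in(0,1)$. We use the following assumptions, where $C_1$ is a large absolute constant.

- **A1.** $V\in C^\infty(\mathbb R^d)$, $\nabla V(0)=0$, and $\|\nabla^2V-I\|_{\rm op}\le\varepsilon$ everywhere.
- **A2.** $C_1\sqrt{\log d/d}\le\gamma<1/(1+\varepsilon)$.

Under A1 and A2, the linear rate of [16] applies. A *cold Gaussian start* is a law $\mu_0=\mathcal N(z_0,\sigma^2I_d)$ with $1\le\sigma\le d^{C_\varepsilon}$ and $|z_0|\le d^{C_\varepsilon}$.

A *query* at $z$ returns the germ of $V$ at $z$, and in particular all its derivatives there. Algorithms may be adaptive and randomized, and they know everything except $V$. Their cost is the largest number of queries in any run.

### 3.1 Potentials that encode a table

Write $z=(u,\xi,x)\in\mathbb R\times\mathbb R^k\times\mathbb R^m$, where $d=1+k+m$. A *table* is a map $\theta:\{\pm1\}^k\to[-B,B]^m$.

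Fix an even smooth function $\beta:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Given parameters $\alpha,P,R,\Lambda,U$, set

$$Q_\pm(z)=\tfrac12\big(u^2+(1\pm\alpha)|\xi|^2+|x|^2\big),\qquad \chi(\xi)=\prod_{i=1}^k\big(1-\beta(\xi_i/R)\big),$$

$$\phi_0(u)=1-\beta\Big(\frac{(u-U)_+}{2\Lambda}\Big),\qquad \phi_1(u)=\beta\Big(\frac{u-U}{\Lambda}\Big).$$

The potential associated with $\theta$ is

$$V_\theta(z)=Q_+(z)-\alpha\,\phi_0(u)\,\beta\Big(\frac{|\xi|}{\Lambda}\Big)|\xi|^2-P\,\phi_1(u)\,\chi(\xi)\,\beta\Big(\frac{|x|}{R}\Big)\langle\theta(\operatorname{sgn}\xi),x\rangle.\tag{5}$$

**Lemma 1.** *There is an absolute constant $C_0\ge4$ with the following property. Let $\alpha=\varepsilon/C_0$ and $PBd^2\le R\le\Lambda\le U/8$. Then every $V_\theta$ satisfies A1, and each query can be answered from at most one entry of $\theta$. Moreover,*

$$V_\theta=\begin{cases}Q_-&\text{on }\Omega_-=\{u>U+4\Lambda,\ |\xi|<\Lambda\},\\ Q_+-P\langle\theta(\operatorname{sgn}\xi),x\rangle&\text{on }\Omega_0=\{|u-U|<\Lambda,\ \min_i|\xi_i|>2R,\ |x|<R\},\\ Q_+&\text{on }\Omega_+=\{u<U-2\Lambda\}.\end{cases}$$

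The coordinate $u$ starts far from the origin and acts as a clock, moving the mass through these three regions in turn. In $\Omega_-$, the block $x$ reaches equilibrium while $\xi$ stays widely spread. In $\Omega_0$, the signs of $\xi$ select a table entry, which is written into $x$. In $\Omega_+$, the block $\xi$ relaxes faster than $x$. The selected signs are thus forgotten while the entry is still present.

### 3.2 Two random tables

Let $\zeta$ be a law on $[-B,B]$ with at most $2^{k/m-1}$ atoms, such that

$$\iint e^{-(a-a')^2/8}\,d\zeta(a)\,d\zeta(a')\le5/6.\tag{6}$$

Put $N=\lceil1.1^m\rceil$.

- A *dense* table has independent entries with law $\zeta^{\otimes m}$.
- A *sparse* table is $\theta(\tau)=b_{h(\tau)}$. Here $b_1,\dots,b_N$ have law $\zeta^{\otimes m}$, the labels $h(\tau)$ are uniform in $\{1,\dots,N\}$, and all these variables are independent.

**Lemma 2.**

*(a) If an algorithm reads at most $T$ entries, its output laws for a dense and for a sparse table are within $T^2/(2N)$ in total variation.*

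*(b) For a dense table, the expected total variation distance between $2^{-k}\sum_\tau\delta_{\theta(\tau)}$ and $\zeta^{\otimes m}$ is at most $2^{-m/2}$.*

*(c) For a sparse table, a uniform $\tau$ and any $a\ge1$, an observer who knows $b_1,\dots,b_N$ can recover $h(\tau)$ from $a\theta(\tau)+G$. The error probability, averaged over the table, is at most $0.92^m$.*

## 4 Non asymptotic lower bounds

### 4.1 Order properties of the backward step

Let $\mathcal C$ be the set of integrable functions

$$\rho=\exp\big((\Psi-|\cdot|^2/2)/\gamma\big),\qquad\Psi:\mathbb R^d\to\mathbb R\text{ convex}.$$

Their mass need not be one. For such a function, put $\mathcal M\rho=(\nabla\Psi)_\#\rho$.

**Lemma 3.**

*(a) For every $\nu\in\mathcal P_2$, we have $J\nu\in\mathcal C$ and $\mathcal MJ\nu=\nu$.*

*(b) For $\rho,\rho'\in\mathcal C$, we have $\int(\rho-\rho')_+\le\sup_E(\mathcal M\rho-\mathcal M\rho')(E)$.*

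It follows that the scheme treats well separated components of a mixture almost independently.

**Lemma 4.** *Let all potentials below have Lipschitz gradients.*

*(a) The map $\Phi_V$ is nonexpansive in total variation.*

*(b) Let $\mu=\sum_jw_j\mu^j$ be a finite mixture, and let $\rho^j=\Phi_{V_j}\mu^j$. Then*

$$\mathrm{TV}\Big(\Phi_V\mu,\sum_jw_j\rho^j\Big)\le\sum_jw_j\,\mu^j(\nabla V\ne\nabla V_j)+\Big(1-\int\max_jw_j\rho^j\Big).$$

*(c) We have $J(\nu\otimes\nu')=J\nu\otimes J\nu'$. Also $J\mathcal N(a,s^2I)=\mathcal N(a,s'^2I)$, where $s'>0$ solves $s'-\gamma/s'=s$.*

The last term in (b) is the least error probability for recovering $j$ from a sample of $\sum_jw_j\rho^j$. We call it the *overlap*.

To allow $\varepsilon$ to be arbitrarily small, we need the exact contraction rate for quadratic potentials. See [3] for contraction estimates of this kind.

**Lemma 5.** *Let $V=p|\cdot|^2/2$ with $0<\gamma p<1$. For $\mu\in\mathcal P_2^r$ and $g=\mathcal N(0,s^2I)$ with $s>0$,*

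$$W_2(\Phi_V\mu,\Phi_Vg)\le(1-\gamma p)\,W_2(\mu,g).$$

### 4.2 The Forward Backward scheme

Adding noise increases the variance of each coordinate by exactly $2\gamma$. By Lemma 4(c), the backward step increases the variance of a Gaussian by $2\gamma-\gamma^2/s'^2$, which depends on its width. A sparse table produces many narrow, separated Gaussians. A dense table produces approximately one wide Gaussian. The scheme therefore spreads them by different amounts, although few queries cannot tell them apart.

Put $d_\gamma=d/\log(2/\gamma)$.

**Proposition 6.** *Assume A2. One can choose $m\ge cd_\gamma$, the law $\zeta$, parameters as in Lemma 1, a cold Gaussian start, an index $n\le C_\varepsilon\gamma^{-1}\log d$ and a number $v\in[2+\gamma/8,3]$ so that the following holds.*

*Draw the table, and then let $X$ be the $x$-block of a sample from $\Phi_{V_\theta}^n\mu_0$. Up to $o(1)$ in total variation, the law of $X$ is within $W_2$-distance $\gamma\sqrt m/4000$ of*

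$$\mathcal N(0,vI_m)\ \text{ for a dense table},\qquad \mathcal N(0,2I_m)\ \text{ for a sparse table}.$$

**Theorem 7.** *Fix $\varepsilon\in(0,1)$, let $d\ge C_\varepsilon$ and assume A2. There are a cold Gaussian start $\mu_0$ and an index $n\le C_\varepsilon\gamma^{-1}\log d$ with the following property.*

*Suppose that, for every $V$ satisfying A1, the output $\hat Z$ of an algorithm can be coupled with $Z\sim\Phi_V^n\mu_0$ so that*

$$\mathbb P\big(|\hat Z-Z|\le c\gamma\sqrt{d_\gamma}\big)\ge2/3.\tag{7}$$

*Then the algorithm makes at least $\exp(cd_\gamma)$ queries.*

Condition (7) holds if the total variation error is at most $1/3$. It also holds if the $W_2$ error is at most $c\gamma\sqrt{d_\gamma/3}$. By Lemma 4(a), the theorem covers inexact schemes whose one-step total variation errors sum to at most $1/3$.

**Remark 1.** A much milder start already gives a superpolynomial bound. Fix $\gamma$, apply Theorem 7 in dimension $\lceil\log^2d\rceil$, and give the remaining coordinates the standard quadratic potential. The iterates are products by Lemma 4(c). Then $|z_0|$ and $\sigma$ are polylogarithmic in $d$, the index is $n=O(\log\log d)$, and total variation error $1/3$ requires $d^{\Omega(\log d)}$ queries.

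The next statement shows that unbiasedness determines the backward step. Its class of potentials is larger than A1: it is the class for which the gradient step is the gradient of a convex function.

**Proposition 8.** *Let $\mathsf K:\mathcal P_2\to\mathcal P_2$ satisfy $\mathsf K((I-\gamma\nabla V)_\#\pi)=\pi$ whenever $\pi=e^{-V}\in\mathcal P_2$ and $|\cdot|^2/2-\gamma V$ is finite and convex. Then $\mathsf K=J$.*

### 4.3 The gradient flow

In continuous time the evolution is linear in the law, and the two tables give marginals that few queries cannot distinguish. Their scores still differ. Write

$$\mathcal I_x(\mu)=\int|\nabla_x\log\mu|^2\,d\mu,\qquad \pi_+=\mathcal N\big(0,I_k/(1+\alpha)\big).$$

**Proposition 9.** *Let $m=\lfloor(d-1)/3\rfloor$. One can choose parameters as in Lemma 1, a cold Gaussian start, a time $1\le t\le C_\varepsilon\log d$ and a number $\bar u_t$ so that the following holds. For a table with entries in $\{\pm1\}^m$, put*

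$$\tilde\mu=\mathcal N(\bar u_t,1)\otimes\pi_+\otimes2^{-k}\sum_\tau\mathcal N(\theta(\tau),I_m).$$

*Then the flow for $V_\theta$ satisfies, uniformly in the table,*

$$\mathrm{TV}(\mu_t,\tilde\mu)=o(1),\qquad|\mathcal I_x(\mu_t)-\mathcal I_x(\tilde\mu)|=o(m),\qquad\int|\nabla_x\log\mu_t|^4\,d\mu_t\le Cm^2.$$

**Theorem 10.** *Fix $\varepsilon\in(0,1)$ and let $d\ge C_\varepsilon$. There are a cold Gaussian start and a time $t\le C_\varepsilon\log d$ with the following property.*

*Suppose that, for every $V$ satisfying A1, an algorithm given a point $Z\sim\mu_t$ returns a vector $\hat v$ with*

$$\mathbb E\big|\hat v+\nabla V(Z)+\nabla\log\mu_t(Z)\big|^2\le cd.$$

*Then the algorithm makes at least $e^{cd}$ queries.*

Formula (12) below shows that $\mathbb E|\nabla\log\mu_t(Z)|^2\le9d/2$. Ignoring the entropy altogether thus gives error at most $9d/2$ with one query. Improving this by a sufficiently large constant factor takes exponentially many queries.

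## 5 Conclusion

The iteration bounds for the FB scheme cannot be turned into worst-case polynomial cost bounds for following its iterates. This holds for potentials whose Hessian is arbitrarily close to the identity, and from an isotropic Gaussian start. Evaluating the velocity of the underlying gradient flow is exponentially hard in the same setting.

These results concern the trajectory before equilibrium. They do not make $\pi$ hard to sample, and they do not apply to methods that reach it by another path. We leave open initial laws whose mean and variance are at the scale of the target. Theorem 7 also does not cover step sizes below order $\sqrt{\log d/d}$.

## Appendix

### A Proofs for Section 3

**Proof of Lemma 1.** The function $\chi$ vanishes when some $|\xi_i|\le R$. Hence $V_\theta$ is smooth, and its germ at any point involves at most one entry. The formulas on $\Omega_-,\Omega_0,\Omega_+$ follow from the definitions. Since $0\in\Omega_+$, we have $\nabla V_\theta(0)=0$.

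The function $\phi_0(u)\beta(|\xi|/\Lambda)|\xi|^2$ is $\Lambda^2$ times a fixed function of $((u-U)/\Lambda,|\xi|/\Lambda)$. Its Hessian is bounded by an absolute constant.

For the last term of (5), fix an entry $b$ and put $f(x)=\beta(|x|/R)\langle b,x\rangle$. Then

$$|f|\le2R|b|,\qquad|\nabla f|\le C|b|,\qquad\|\nabla^2f\|\le C|b|/R.$$

Since $\Lambda\ge R$, we also have $|\nabla(\phi_1\chi)|\le C\sqrt d/R$ and $\|\nabla^2(\phi_1\chi)\|\le Cd/R^2$. Using $|b|\le B\sqrt d$, we obtain

$$\|\nabla^2V_\theta-I\|\le C\alpha+CPBd^{3/2}/R\le C\varepsilon/C_0+Cd^{-1/2}.$$

This is at most $\varepsilon$ when $C_0$ and $d$ are large. ∎

**Proof of Lemma 2.** (a) Reveal a sparse table as it is read. Until two distinct entries receive the same label, the answers are independent with law $\zeta^{\otimes m}$, as for a dense table. A repeated label has probability at most $T^2/(2N)$.

(b) The law $\zeta^{\otimes m}$ has at most $2^{k-m}$ atoms, with masses $p_i$. The expected distance is at most $\frac12\sum_i\sqrt{p_i2^{-k}}\le2^{-m/2}$.

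(c) Choose the nearest of the points $ab_i$. If the true label is $j$, then $ab_i$ is at least as close as $ab_j$ with probability at most $e^{-a^2|b_i-b_j|^2/8}$. The labels are independent of the $b_i$. By (6) and a union bound, the averaged error is at most $(N-1)(5/6)^m\le0.92^m$. ∎

### B Proofs for the backward step

**Proof of Lemma 3.** (a) Let $\rho=J\nu$, and write $T_\rho^\nu=\nabla\Psi$ with $\Psi$ convex. The first variation along smooth compactly supported vector fields [11] gives

$$\gamma\nabla\rho=(\nabla\Psi-I)\rho$$

in distributions. The right side is integrable, so $\rho\in W^{1,1}(\mathbb R^d)$.

Let $\Omega$ be the interior of the domain of $\Psi$. It is convex and carries all the mass of $\rho$. The function $\Psi$ is locally Lipschitz on $\Omega$, so $\rho\,e^{(|\cdot|^2/2-\Psi)/\gamma}$ has zero weak gradient there. It is therefore a positive constant, which we absorb into $\Psi$.

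Since $\Psi$ has an affine minorant, $\rho$ is bounded below by a positive constant on each bounded subset of $\Omega$. It vanishes outside $\Omega$. A $W^{1,1}$ function is absolutely continuous on almost every line in a given direction, so this forces $\Omega=\mathbb R^d$.

(b) Let $E=\{\Psi>\Psi'\}=\{\rho>\rho'\}$ and $E^*=\{\Psi^*<\Psi'^*\}$, where the star on a function denotes its Legendre transform.

If $z\in E$ and $y=\nabla\Psi(z)$, then

$$\Psi^*(y)=\langle z,y\rangle-\Psi(z)<\langle z,y\rangle-\Psi'(z)\le\Psi'^*(y).$$

Thus $\mathcal M\rho(E^*)\ge\rho(E)$.

If $y=\nabla\Psi'(z)\in E^*$, then

$$\langle z,y\rangle-\Psi(z)\le\Psi^*(y)<\Psi'^*(y)=\langle z,y\rangle-\Psi'(z),$$

so $z\in E$. Thus $\mathcal M\rho'(E^*)\le\rho'(E)$. Subtracting the two inequalities proves (b). ∎

**Proof of Lemma 4.** (a) Pushforwards are nonexpansive in total variation, and so is $J$ by Lemma 3.

(b) Let $\nu^j=(I-\gamma\nabla V_j)_\#\mu^j$ and $\nu=\sum_jw_j\nu^j$. Coupling through the common starting point shows that the first term in the claimed bound dominates $\mathrm{TV}((I-\gamma\nabla V)_\#\mu,\nu)$. It therefore dominates $\mathrm{TV}(\Phi_V\mu,J\nu)$.

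For $w_j>0$, we have $w_j\rho^j\in\mathcal C$ and $\mathcal M(w_j\rho^j)=w_j\nu^j\le\nu$. Lemma 3(b) gives $w_j\rho^j\le J\nu$. The two probability densities $J\nu$ and $\sum_jw_j\rho^j$ thus both dominate $\max_jw_j\rho^j$. Their distance is at most the overlap.

(c) In both cases the proposed density belongs to $\mathcal C$ and has the required image under $\mathcal M$. The map $\mathcal M$ is injective by Lemma 3(b). ∎

**Proof of Lemma 5.** The forward step multiplies $W_2$ by $1-\gamma p$. It remains to prove $W_2(J\nu,J\nu')\le W_2(\nu,\nu')$ when $\nu\in\mathcal P_2^r$ and $\nu'$ is a centered isotropic Gaussian.

Let $\rho=J\nu$ and $\rho'=J\nu'$. Take $Y\sim\nu$ and set

$$X=T_\nu^\rho(Y),\qquad X'=T_\nu^{\rho'}(Y),\qquad Y'=T_{\rho'}^{\nu'}(X').$$

Apply (3) twice with base $\nu$:

$$\mathbb E\langle Y-X,X'-X\rangle\le\gamma\big(\mathcal H(\rho')-\mathcal H(\rho)\big),$$
$$\mathbb E\langle Y'-X',X-X'\rangle\le\gamma\big(\mathcal H(\rho)-\mathcal H(\rho')\big).$$

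Adding gives $\mathbb E|X-X'|^2\le\mathbb E\langle Y-Y',X-X'\rangle$, hence $\mathbb E|X-X'|^2\le\mathbb E|Y-Y'|^2$.

By Lemma 4(c), $Y'$ is a positive multiple of $X'$. It is therefore the gradient of a convex function of $Y$, and the coupling $(Y,Y')$ is optimal. ∎

**Proof of Proposition 8.** Given $\nu$, take $\pi=J\nu=e^{-V}$. By Lemma 3(a), the function $|\cdot|^2/2-\gamma V$ is finite and convex, and $(I-\gamma\nabla V)_\#\pi=\nu$. Hence $\mathsf K\nu=\pi=J\nu$. ∎

### C Proof of Proposition 6

**The alphabet.** Put $\delta=\gamma/4000$ and $B=1/\delta$. Let $\zeta$ be the law of a standard Gaussian variable rounded to the nearest point of $\delta\mathbb Z\cap[-B,B]$. It has at most $3/\delta^2$ atoms, and

$$W_2(\zeta,\mathcal N(0,1))\le\delta.\tag{8}$$

The function $e^{-a^2/8}$ is $1$-Lipschitz, so the integral in (6) is at most $\sqrt{2/3}+2\delta<5/6$.

Let $m$ be the largest integer for which $k=d-1-m$ satisfies $2^{k/m}\ge6/\delta^2$. Then $m\ge cd_\gamma\ge cd/\log d$, and Lemma 2 applies.

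**The parameters.** Put $\alpha=\varepsilon/C_0$, $q=1-\gamma$ and $q_\pm=1-\gamma(1\pm\alpha)$. By A2,

$$q_+>0,\qquad q>\varepsilon/2,\qquad\gamma\le\log(1/q)\le2\gamma/\varepsilon,\qquad\max(q_+/q,\ q/q_-)\le e^{-\alpha\gamma}.$$

Define, in this order,

$$\ell=\Big\lceil\frac{10\log d}{\alpha\gamma}\Big\rceil,\qquad\ell'=\Big\lceil\frac{3\log d}{\log(1/q)}\Big\rceil,\qquad A=q^{-\ell-\ell'},$$

$$P=A/\gamma,\qquad R=Ad^3,\qquad S=Ad^5,\qquad\ell_0=\Big\lceil\frac{\log(Sd)}{\alpha\gamma}\Big\rceil,$$

$$\sigma=Sq_-^{-\ell_0},\qquad\Lambda=\sigma^2d^2,\qquad U=8\Lambda/\gamma.$$

Set $u_i=Uq^{i-\ell_0}$, and take

$$\mu_0=\mathcal N\big((u_0,0,0),\sigma^2I_d\big),\qquad n=\ell_0+1+\ell+\ell'.$$

The numbers $A,S,\sigma,U,u_0$ are at most $d^{C_\varepsilon}$, and $n\le C_\varepsilon\gamma^{-1}\log d\le d$. Also $PB=4000A/\gamma^2\le Ad$, so Lemma 1 applies. Finally,

$$d^3\le q^{-\ell'}\le2d^3/\varepsilon,\qquad u_i\ge U+8\Lambda\ \ (i<\ell_0),\qquad u_i\le U-8\Lambda\ \ (i>\ell_0).$$

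We now construct an approximate trajectory. By Lemma 4(a), its total variation errors simply add.

**Step 1: before the table is read.** Consider the scheme for $Q_-$ started at $\mu_0$. Its iterates are Gaussian with mean $(u_i,0,0)$. In a coordinate of curvature $p$, the standard deviation obeys

$$s_{i+1}-\gamma/s_{i+1}=(1-\gamma p)s_i.\tag{9}$$

The fixed point is $p^{-1/2}$, and $s\mapsto s-\gamma/s$ has derivative at least one. Since $s_0=\sigma\ge p^{-1/2}$, we get

$$(1-\gamma p)^i\sigma\le s_i\le\sigma,\qquad0\le s_i-p^{-1/2}\le(1-\gamma p)^i\sigma.$$

For $i<\ell_0$, these Gaussians give mass at most $d\sigma^2/\Lambda^2\le d^{-3}$ to the complement of $\Omega_-$. By Lemma 4(b) with one component, they approximate the true iterates up to time $\ell_0$ with total error $o(1)$.

At time $\ell_0$, the standard deviation of each $\xi$-coordinate is some $S'\in[S,S+2]$. Those of $u$ and of the $x$-coordinates are within

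$$q^{\ell_0}\sigma=S(q/q_-)^{\ell_0}\le1/d$$

of one. Pinsker's inequality then shows that $\mu_{\ell_0}$ is within $o(1)$ of

$$\mathcal N(U,1)\otimes\mathcal N(0,S'^2I_k)\otimes\mathcal N(0,I_m).\tag{10}$$

This law gives mass $O(1/d)$ to the complement of $\Omega_0$, because $kR/S\le1/d$.

**Step 2: separated components.** Assign a label to each sign pattern $\tau$. For a sparse table, use $h(\tau)$. For a dense table, use the value $\theta(\tau)$.

For each label $j$ that occurs, let $b_j$ be the corresponding entry and let $w_j$ be the fraction of sign patterns with that label. Let $\eta_0^j$ be $\mathcal N(0,S'^2I_k)$ conditioned on the label being $j$. Let $\eta_i^j$ be its $i$-th FB iterate for the potential $(1+\alpha)|\xi|^2/2$.

Decompose (10) according to the label. On component $j$, take one step with the potential $Q_+-P\langle b_j,x\rangle$, and take all later steps with $Q_+$. By Lemma 4(c), the resulting mixture at time $\ell_0+i$, for $i\ge1$, is

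$$\sum_jw_j\ \mathcal N(u_{\ell_0+i},1)\otimes\eta_i^j\otimes\mathcal N(q^{i-1}Ab_j,I_m).\tag{11}$$

We bound the error of each step by Lemma 4(b). Its first term is $O(1/d)$ for the first step. For each later step it is at most $\Lambda^{-2}$, because the Gaussian $u$-marginal is concentrated in $\Omega_+$. These terms sum to $o(1)$.

It remains to bound the overlaps. For this we recover the label from $x$ alone.

**Step 3: a sparse table.** Up to time $n$, the amplitude $q^{i-1}A$ in (11) is at least one. By Lemma 2(c), the expected sum of the overlaps is at most $n\,0.92^m=o(1)$.

At time $n$ the amplitude equals one. Averaged over the table, the $x$-marginal of (11) is then $\zeta^{\otimes m}*\mathcal N(0,I_m)$. By (8), this is within $W_2$-distance $\delta\sqrt m$ of $\mathcal N(0,2I_m)$. The sparse case follows.

**Step 4: a dense table, until the signs are forgotten.** For $i\le\ell+1$, the amplitude is at least $d^3$. Distinct labels correspond to distinct points of $\delta\mathbb Z^m$. Rounding each coordinate bounds the overlap by $2m\exp(-d^6\delta^2/8)$. So (11) approximates the true iterate within $o(1)$ at time $n_1=\ell_0+\ell+1$.

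Apply Lemma 5 for $\ell$ steps with $g=\pi_+$, and then apply (4) once. This gives

$$\sum_jw_j\,\mathrm{KL}(\eta_{\ell+1}^j|\pi_+)\le\frac{q_+^{2\ell}}{2\gamma}\sum_jw_jW_2^2(\eta_0^j,\pi_+)\le\frac{CdS^2q_+^{2\ell}}{\gamma}\le C_\varepsilon d^{18}\Big(\frac{q_+}{q}\Big)^{2\ell}\le C_\varepsilon d^{-2}.$$

By Pinsker's inequality, we may replace all the $\eta_{\ell+1}^j$ by $\pi_+$ at total cost $o(1)$. By Lemma 2(b), we may then replace $\sum_jw_j\delta_{b_j}$ by $\zeta^{\otimes m}$ at expected cost $o(1)$.

Put $a_i=q^{i-\ell'}$. Let $\rho_0$ be the law on $\mathbb R$ of $a_0Y+G$, where $Y\sim\zeta$ is independent of $G$. We have shown that $\mu_{n_1}$ is within expected total variation distance $o(1)$ of

$$\mathcal N(u_{n_1},1)\otimes\pi_+\otimes\rho_0^{\otimes m}.$$

**Step 5: a dense table, final steps.** Continue from this product law with the potential $Q_+$, now treating it as a single component. Each step costs at most $\Lambda^{-2}$. At time $n$, the $x$-marginal is $\rho_{\ell'}^{\otimes m}$, where $(\rho_i)$ is the one-dimensional FB sequence for the potential $x^2/2$.

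Compare it with the FB sequence $\mathcal N(0,v_i)$ started from $v_0=1+a_0^2$. By (8), the initial $W_2$-distance is at most $a_0\delta$. Lemma 5 gives

$$W_2\big(\rho_{\ell'},\mathcal N(0,v_{\ell'})\big)\le q^{\ell'}a_0\delta=\delta.$$

It remains to estimate $v:=v_{\ell'}$. By (9), we have $v_i\ge1$ and

$$v_{i+1}=q^2v_i+2\gamma-\gamma^2/v_{i+1}.$$

The difference $\Delta_i=v_i-1-a_i^2$ therefore satisfies

$$\Delta_0=0,\qquad\Delta_{i+1}=q^2\Delta_i+\gamma^2(1-1/v_{i+1}).$$

Thus $\Delta_i\ge0$, and so $v_i\ge2$ for $i\le\ell'$. Summing the recursion gives

$$\frac\gamma8\le\frac{\gamma^2}{2}\cdot\frac{1-q^{2\ell'}}{1-q^2}\le\Delta_{\ell'}\le\frac{\gamma^2}{1-q^2}\le1.$$

Since $a_{\ell'}=1$, we obtain $v\in[2+\gamma/8,3]$. ∎

### D Proof of Theorem 7

Take the construction of Proposition 6. Choose $C_1$ so large that A2 implies $\gamma\sqrt m\ge10^4$. Choose $c$ so small that the tolerance in (7) is at most $\gamma\sqrt m/100$.

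Let $v_*$ be $v$ for a dense table and $2$ for a sparse table. In $\mathbb R^m$ we have $\mathbb E(|G|-\sqrt m)^2\le2$. So any $X'$ whose law is within $W_2$-distance $\gamma\sqrt m/4000$ of $\mathcal N(0,v_*I_m)$ satisfies

$$\big\||X'|-\sqrt{v_*m}\big\|_{L^2}\le\frac{\gamma\sqrt m}{4000}+\sqrt6\le\frac{\gamma\sqrt m}{2000}.$$

By Chebyshev's inequality, this deviation exceeds $\gamma\sqrt m/200$ with probability at most $1/100$.

Let $\hat X$ be the $x$-block of the algorithm's output. For either kind of table, Proposition 6 and (7) give

$$\mathbb P\Big(\big||\hat X|-\sqrt{v_*m}\big|\le0.015\,\gamma\sqrt m\Big)\ge\frac23-\frac1{100}-o(1)\ge0.65.$$

The two intervals for $|\hat X|$ are disjoint, because $\sqrt v-\sqrt2\ge\gamma/26>0.03\gamma$. The two output laws are therefore at total variation distance at least $0.3$.

If the algorithm makes $T$ queries, Lemmas 1 and 2(a) give $T^2\ge0.6N\ge0.6\cdot1.1^m$. Since $m\ge cd_\gamma$, the theorem follows. ∎

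### E Proofs for the gradient flow

We first record three tools.

**A formula for the score.** Let $V$ satisfy A1, let $Z$ solve (2), and let $t\ge1$. Then

$$\nabla\log\mu_t(Z_t)=-\mathbb E[M\,|\,Z_t],\qquad M=\frac1{\sqrt2}\int_{t-1}^t\big(I+(r-t+1)\nabla^2V(Z_r)\big)\,dB_r.\tag{12}$$

This is an integration by parts formula of the type in [20]. To derive it, shift the path on $[t-1,t]$ by $\eta(r-t+1)e$, where $e$ is a fixed vector. The resulting change of drift is bounded. Girsanov's theorem and differentiation at $\eta=0$ give

$$\mathbb E\,\partial_ef(Z_t)=\mathbb E[f(Z_t)\langle M,e\rangle]\qquad(f\in C_c^\infty),$$

which is (12).

The matrix in (12) has norm at most $3$. By the Burkholder–Davis–Gundy inequality [7], applied to each coordinate, the $x$-block of $M$ satisfies

$$\mathbb E|M_x|^4\le Cm^2.\tag{13}$$

**Stability of conditional expectations.** Suppose that $(Z,M)$ and $(Z',M')$ agree outside an event of probability $\eta>0$, and that $\|M\|_{L^4},\|M'\|_{L^4}\le K$. Then

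$$\Big|\mathbb E\big|\mathbb E[M|Z]\big|^2-\mathbb E\big|\mathbb E[M'|Z']\big|^2\Big|\le6K^2\sqrt\eta.\tag{14}$$

To prove this, put $f(Z)=\mathbb E[M|Z]$ and $f_\lambda=f\mathbf 1_{\{|f|\le\lambda\}}$. Then

$$\begin{aligned}\mathbb E\big|\mathbb E[M'|Z']\big|^2&\ge\mathbb E\big[2\langle M',f_\lambda(Z')\rangle-|f_\lambda(Z')|^2\big]\\&\ge\mathbb E|f_\lambda(Z)|^2-4\lambda K\eta^{3/4}-\lambda^2\eta\\&\ge\mathbb E|f(Z)|^2-K^4/\lambda^2-4\lambda K\eta^{3/4}-\lambda^2\eta.\end{aligned}$$

Take $\lambda=K\eta^{-1/4}$, and then exchange the two pairs.

**Fluctuations for quadratic potentials.** If $D$ is positive and diagonal, the solution of $dY=-DY\,dr+\sqrt2\,dB$ satisfies

$$\mathbb E\sup_{r\le t}|Y_r-e^{-Dr}Y_0|^2\le32\,dt.\tag{15}$$

Indeed, integration by parts bounds each coordinate by $2\sqrt2$ times the running maximum modulus of the corresponding Brownian motion. Doob's inequality then applies.

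**Proof of Proposition 9.** Put $\alpha=\varepsilon/C_0$, $B=1$, and

$$P=d^{8/\alpha},\qquad R=Pd^2,\qquad S=Pd^4,\qquad t_0=\alpha^{-1}\log S,$$
$$\sigma=Se^{(1-\alpha)t_0},\qquad\Lambda=\sigma^2d^2,\qquad U=8\Lambda.$$

Lemma 1 applies. Let $\bar u_r=Ue^{t_0+1-r}$ and $\mu_0=\mathcal N((\bar u_0,0,0),\sigma^2I_d)$. This is a cold Gaussian start. Define

$$\kappa=\int_0^2e^{r-2}\beta\big(8(e^{1-r}-1)\big)\,dr,\qquad t=t_0+2+\log(\kappa P).$$

The number $\kappa\in(0,1)$ is an absolute constant.

*The interval $[0,t_0]$.* Here $\bar u_r\ge eU>U+5\Lambda$. By (15), the diffusion for $Q_-$ stays within distance $\Lambda$ of its mean with probability $1-o(1)$. It then stays in $\Omega_-$ and coincides with $Z$.

At a cost $o(1)$ in total variation, we may thus assume that $Z_{t_0}$ has the law of this Gaussian process. Since $\sigma e^{-t_0}=1$, its $u$- and $x$-coordinates have variances at most $2$. Its $\xi$-coordinates have a common variance in $[S^2,S^2+2]$. All coordinates are independent.

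With probability $1-O(1/d)$, its $\xi$-block satisfies

$$\min_i|\xi_i|>2e^4R,\qquad|\xi|\le Sd.$$

Condition on such a value of $\xi$, and put $b=\theta(\operatorname{sgn}\xi)$.

*The interval $[t_0,t_0+2]$.* Define $\bar z=(\bar u,\bar\xi,\bar x)$ by $\bar\xi_{t_0}=\xi$, $\bar x_{t_0}=0$ and

$$\dot{\bar\xi}=-\big(1+\alpha-2\alpha\phi_0(\bar u)\big)\bar\xi,\qquad\dot{\bar x}=-\bar x+P\phi_1(\bar u)\,b.$$

Along this path, $\min_i|\bar\xi_i|>2R$, $|\bar\xi|\le Sd<\Lambda$ and $|\bar x|\le P\sqrt m<R$. So only the $u$-coordinate of $\dot{\bar z}+\nabla V_\theta(\bar z)$ is nonzero, and its size is at most

$$C(S^2d^2+P^2m)/\Lambda\le C.$$

Itô's formula, convexity of $V_\theta$ and Gronwall's lemma give

$$\mathbb E|Z_{t_0+2}-\bar z_{t_0+2}|^2\le Cd.$$

Moreover, $\bar x_{t_0+2}=\kappa Pb$ and $\bar u_{t_0+2}=U/e<3\Lambda$.

*The interval $[t_0+2,t-1]$.* We have $\Omega_+=\{u<6\Lambda\}$. By (15), with probability $1-o(1)$ the process $Z$ coincides on this interval with the diffusion for $Q_+$ started from $Z_{t_0+2}$.

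Put $D=\nabla^2Q_+$. Given $Z_{t_0+2}$, that diffusion is Gaussian at time $t-1$, with covariance $D^{-1}+O(P^{-2})$ in operator norm. The $L^2$-distance between its conditional mean and $(\bar u_{t-1},0,e\,b)$, where now $e=\exp(1)$, is at most

$$C\sqrt d/P+CSd\,P^{-1-\alpha}=O(d^{-3}).$$

Apply Pinsker's inequality to these Gaussians and average over $\xi$, whose signs are uniform. It follows that $\mu_{t-1}$ is within $o(1)$ in total variation of

$$\mathcal N(\bar u_{t-1},1)\otimes\pi_+\otimes2^{-k}\sum_\tau\mathcal N\big(e\,\theta(\tau),I_m\big).\tag{16}$$

*The interval $[t-1,t]$.* Return to the original process $Z$. Couple $Z_{t-1}$ maximally with a variable $\tilde Z_{t-1}$ of law (16). Run $\tilde Z$ with the potential $Q_+$ and the same Brownian increments as $Z$. Then $\tilde Z_t\sim\tilde\mu$.

With probability $1-o(1)$, the two paths agree and stay in $\Omega_+$. On that event, their weights in (12) agree as well. The total variation bound follows. The other two bounds follow from (12), (13) and (14). None of the estimates depends on the table. ∎

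**Proof of Theorem 10.** Let $\zeta$ be uniform on $\{\pm1\}$. We have $k\ge2m$, and the integral in (6) equals $(1+e^{-1/2})/2<5/6$. So Lemma 2 applies.

For a fixed table and a uniform $\tau$, differentiating the Gaussian mixture gives

$$\mathcal I_x(\tilde\mu)=\mathbb E\big|\mathbb E[G\,|\,\theta(\tau)+G]\big|^2.$$

For a sparse table, Lemma 2(c) provides an estimator of $G$ with averaged mean squared error at most $4m\cdot0.92^m$. The average of $\mathcal I_x(\tilde\mu)$ is therefore $(1-o(1))m$.

For a dense table, Lemma 2(b) and (14) show that the average is $(I_0+o(1))m$. Here

$$I_0=\mathbb E\big(\mathbb E[G_1\,|\,Y+G_1]\big)^2,$$

where $Y\sim\zeta$ and $G_1\sim\mathcal N(0,1)$ are independent. We have $I_0<1$, because $Y+G_1$ does not determine $G_1$.

By Proposition 9, the same two estimates hold for $\mathcal I_x(\mu_t)$.

Suppose that an algorithm as in the theorem makes $T$ queries. One more query gives $\hat Y$, the $x$-block of $-\hat v-\nabla V(Z)$. It satisfies

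$$\mathbb E|\hat Y-\nabla_x\log\mu_t(Z)|^2\le cd\le4cm.$$

Put $\Upsilon=\min(|\hat Y|/\sqrt m,\lambda)$. By the fourth moment bound in Proposition 9, truncating $|\nabla_x\log\mu_t(Z)|/\sqrt m$ at $\lambda$ changes its second moment by at most $C/\lambda^2$. Choose the absolute constant $\lambda$ large, and then $c$ small. We obtain

$$\mathbb E_{\rm sparse}\Upsilon^2-\mathbb E_{\rm dense}\Upsilon^2\ge(1-I_0)/2.$$

Finally, replace the input $Z\sim\mu_t$ by a sample of $\tilde\mu$. This changes each expectation by $o(1)$, and the sample can be drawn by reading one table entry. The whole procedure now reads at most $T+2$ entries. Lemma 2(a) gives

$$\lambda^2\,\frac{(T+2)^2}{2N}\ge\frac{1-I_0}{2}-o(1).$$

Since $N\ge1.1^m$ and $m\ge d/4$, we conclude that $T\ge e^{cd}$. ∎
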